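\documentclass[10pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{algorithm,algpseudocode,float}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\app}{approx}
\DeclareMathOperator{\adapt}{adapt}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Short Proofs of the Approximation Guarantees for Min-max-min Robust Optimization and K-Adaptability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In min-max-min robust optimization one prepares $k$ solutions of a binary problem of dimension $n$ and uses the cheapest one after an adversary has chosen the costs from a convex set. Kurtz bounded the loss caused by preparing fewer solutions, and proved additive and multiplicative guarantees for the algorithm that keeps the $k$ heaviest of $n$ optimal solutions. We give simpler proofs. The comparison of optimal values follows by averaging worst-case scenarios and needs no duality. Both guarantees for the algorithm follow from one application of Markov's inequality in a single scenario. The resulting bounds are stronger than the original ones and are tight. In particular, the approximation ratio is at most $n/k$ on every instance. We deduce Kurtz's two complexity theorems and his approximation theorem for $k$-adaptability.

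\medskip\noindent
\textit{Robust Optimization, Min-max-min, K-adaptability, Approximation, Averaging}
\end{abstract}

\section{Introduction}
Routes, schedules and emergency plans often have to be prepared before their costs are known. A single plan that protects against all scenarios can be expensive, so it is natural to prepare several. For a feasible set $X\subseteq\{0,1\}^n$ and a convex set $U\subseteq\R^n_+$ of cost vectors, this leads to the \emph{min-max-min robust problem}
\begin{equation}\label{eq:mmm}\tag{M$^3(k)$}
\opt(k):=\min_{x^1,\dots,x^k\in X}\ \max_{c\in U}\ \min_{i=1,\dots,k}c^\top x^i .
\end{equation}
Adding a first-stage decision gives the \emph{$k$-adaptability problem} of \cite{BC,HKW}.

Buchheim and Kurtz \cite{BK} introduced \eqref{eq:mmm} and reduced the case $k\ge n+1$ to linear optimization over $X$ and $U$. For smaller $k$ they proposed to keep the solutions of largest weight in an optimal convex combination. Exact methods for small $k$ and budgeted uncertainty can be found in \cite{CGKP,TG}.

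The main result of Kurtz \cite{K} is that the value $\app(k)$ of the largest-weight heuristic satisfies
\begin{equation}\label{eq:kurtz}
\app(k)\le\opt(k')+M\,\frac{n-k}{k+1},
\qquad
\app(k)\le\Big(1+\tilde M\,\frac{n-k}{k+1}\Big)\opt(k')
\end{equation}
for $k\le n$ and $k'\ge k$ (Corollaries 4 and 10 there), together with the corresponding bounds between two optimal values (Lemmas 3 and 9). Here $M$ and $\tilde M$ are the difference and the ratio of an upper and a lower bound on the cost of a solution. From these bounds he derives two complexity theorems and an approximation theorem for $k$-adaptability (Theorems 7, 14 and 25).

The proof in \cite{K} extends an argument from \cite{BK}. It reformulates the problem over sparse convex combinations, builds a new combination by moving all discarded weight to the last retained solution, compares two maxima through a subgradient, and bounds the discarded weight by a harmonic sum. The most recent proof we know of, \cite[Theorem 7]{K2}, treats nonlinear objectives by the same steps. Both proofs construct a good mixture for the decision maker. We instead exhibit one scenario for the adversary, so there is no mixture to construct or compare.

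The tools are familiar. Mean scenarios give the lower bound behind the midpoint heuristic for min-max problems \cite{ABV}. A related lower bound in \cite[Section 3.2]{CGKP} divides an uncertainty budget equally among the prepared solutions. Counting intervals on a cycle is a standard device \cite{Katona}. We have not found Theorem \ref{thm:main} below in the literature.

\paragraph*{Contributions}
\begin{itemize}
\item We compare optimal values directly from their definition, with no reformulation, weights or minimax theorem. The same argument proves the nonlinear bound of \cite{K2}.
\item We obtain both bounds in \eqref{eq:kurtz} from one line of inequalities, with best possible constants.
\item We deduce all three theorems of \cite{K}. The multiplicative complexity theorem no longer needs solutions of equal cardinality, and the proof of the two-stage theorem no longer needs a scenario-reduction lemma.
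\end{itemize}
Section \ref{sec:prelim} recalls the background that we share with \cite{K}; no lemma of that paper is used. Section \ref{sec:mmm} contains the main proof and its consequences, Section \ref{sec:adapt} treats two-stage problems, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $[k]=\{1,\dots,k\}$ and $\Delta_r=\{\lambda\in\R^r_+:\sum_i\lambda_i=1\}$. The unit vectors are $e_1,\dots,e_n$ and their sum is $\1$. Inequalities between vectors are entrywise.

\subsection{Min-max-min robust optimization}\label{sec:prelim-mmm}
The sets $X$ and $U$ are non-empty, and $U$ is compact and convex. As in \cite{K}, all entries of all $c\in U$ lie in $[m_\infty,M_\infty]$ with $m_\infty>0$,\footnote{In \cite{K} the lower bound is written as $\|c\|_\infty\ge m_\infty$, but the proofs use it entrywise. This reading is necessary. Otherwise $X=\{e_1,e_2\}\subset\{0,1\}^3$ and $U=\{(t,1-t,1):t\in[0,1]\}$ would give $M=0$, although $\opt(1)=1$ and $\opt(2)=1/2$.} and each $x\in X$ has between $\underline p(n)$ and $\bar p(n)$ ones. Hence
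\[
L:=m_\infty\,\underline p(n)\ \le\ c^\top x\ \le\ M_\infty\,\bar p(n)=:H
\qquad\text{for all }c\in U,\ x\in X .
\]
The constants in \eqref{eq:kurtz} are $M=H-L$ and $\tilde M=H/L$. Statements involving $\tilde M$ presuppose $L>0$.

For non-empty $S\subseteq X$ let $F(S)=\max_{c\in U}\min_{x\in S}c^\top x$. We call a maximizer $c$ a \emph{worst-case scenario} for $S$. In such a scenario every member of $S$ costs at least $F(S)$. The minimax theorem for bilinear functions on compact convex sets \cite{Sion} gives
\begin{equation}\label{eq:minimax}
F(\{x^1,\dots,x^r\})=\min_{\lambda\in\Delta_r}\ \max_{c\in U}\ \sum_{i=1}^r\lambda_i\,c^\top x^i .
\end{equation}

It is known that every $S$ has a subset of at most $n$ points with the same value; we recall the argument from \cite{BK,K}. Take a minimizer of $z\mapsto\max_{c\in U}c^\top z$ on $\conv(S)$ and move it towards the origin until it lies on the boundary of $\conv(S)$. This does not increase its value. By Carath\'eodory's theorem it is then a convex combination of at most $n$ points of $S$, and \eqref{eq:minimax} gives the claim. In particular,
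\begin{equation}\label{eq:n}
F(X)=\opt(n)\le\opt(k')\qquad\text{for all }k'\ge1 .
\end{equation}

For running times, we assume oracles for linear optimization over $X$ and $U$ with arbitrary rational objectives, and we use two published algorithms.
\begin{itemize}
\item For rational $\eta\in(0,1)$, Problem (M$^3(n+1)$) can be solved within additive error $\eta$ in oracle-time polynomial in $n$ and the encoding lengths of $M_\infty$ and $\eta$ \cite{BK}.
\item For $r\le n+1$, the ellipsoid method solves the minimization in \eqref{eq:minimax} within the same error and time bounds \cite[Section 4.3]{GLS}. It applies because the objective is convex and Lipschitz, and one oracle call evaluates it.
\end{itemize}
Therefore (M$^3(n)$) can also be solved to any accuracy within these bounds: compute $n+1$ solutions, evaluate the $n+1$ ways of deleting one, and keep the best.

\subsection{Two-stage robust optimization and k-adaptability}
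Here $X\subseteq\R^m$ is the set of first-stage decisions. Each $x\in X$ has a non-empty set $Y(x)\subseteq\{0,1\}^n$ of second-stage policies, each with between $\underline p(n)$ and $\bar p(n)$ ones. As in the proofs of \cite{K}, first-stage costs satisfy $d^\top x\ge0$ and minima over $X$ are attained. Let $\opt_x(k)$ be the value of \eqref{eq:mmm} with feasible set $Y(x)$. The two-stage problem and the $k$-adaptability problem have the values
\[
\opt(\mathrm{2RO})=\min_{x\in X}\Big(d^\top x+\max_{\xi\in U}\min_{y\in Y(x)}\xi^\top y\Big),
\qquad
\adapt(k)=\min_{x\in X}\big(d^\top x+\opt_x(k)\big).
\]
Applying \eqref{eq:n} to each $Y(x)$ gives $\opt(\mathrm{2RO})=\adapt(n)\le\adapt(k)$ for all $k$.

\section{Approximation algorithm for min-max-min robust optimization}\label{sec:mmm}
This section answers three questions.
\begin{enumerate}[RQ1.]
\item How much is lost by preparing $k$ solutions instead of $r\ge k$?
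\item How much is lost by Algorithm \ref{alg:one}, the heuristic of \cite{BK} analyzed in \cite{K}?
\item What follows for the complexity of \eqref{eq:mmm}?
\end{enumerate}

\begin{algorithm}[H]
\caption{Largest-weight algorithm for \eqref{eq:mmm}, $k\in[n]$}\label{alg:one}
\begin{algorithmic}[1]
\State Solve (M$^3(n)$), obtaining $x^1,\dots,x^n$.
\State Find $\lambda\in\Delta_n$ minimizing $\max_{c\in U}\sum_i\lambda_i\,c^\top x^i$.
\State Renumber so that $\lambda_1\ge\dots\ge\lambda_n$ and return $x^1,\dots,x^k$.
\end{algorithmic}
\end{algorithm}

The value of the output is $\app(k)=F(\{x^1,\dots,x^k\})$. The first two questions have the same answer once costs are measured from the baseline $L$.

\begin{theorem}\label{thm:main}\leavevmode
\begin{enumerate}[(a)]
\item For $1\le k\le r$ we have $\ \opt(r)-L\ge\frac kr\,\big(\opt(k)-L\big)$.
\item For $1\le k\le n$ we have $\ \opt(n)-L\ge\frac kn\,\big(\app(k)-L\big)$.
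\end{enumerate}
\end{theorem}
\begin{proof}
(a) Place an optimal tuple $x^1,\dots,x^r$ on a cycle, and choose a worst-case scenario for each of the $r$ blocks of $k$ consecutive positions. Each position lies in $k$ blocks. So each $x^i$ costs at least $\opt(k)$ in $k$ of the chosen scenarios, and at least $L$ in the others. The mean of the $r$ scenarios lies in $U$, and in it every $x^i$ costs at least $L+\frac kr(\opt(k)-L)$.

(b) Let $c$ be a worst-case scenario for the output $x^1,\dots,x^k$. Then
\[
\opt(n)-L\ \ge\ \sum_{i=1}^n\lambda_i\big(c^\top x^i-L\big)\ \ge\ \sum_{i=1}^k\lambda_i\big(\app(k)-L\big)\ \ge\ \frac kn\big(\app(k)-L\big).
\]
The first inequality holds because Step 2 has value $\opt(n)$ by \eqref{eq:minimax}. The second is Markov's inequality: all terms are non-negative, and $c^\top x^i\ge\app(k)$ for $i\le k$. The third holds because the $k$ largest of the $n$ weights sum to at least $k/n$.
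\end{proof}

The guarantees now follow by rearranging. Both parts of the theorem have the form
\begin{equation}\label{eq:master}
B\ \ge\ qA+(1-q)L,\qquad\text{where }A\le H,
\end{equation}
with $(A,B,q)=(\opt(k),\opt(r),k/r)$ or $(A,B,q)=(\app(k),\opt(n),k/n)$.

\begin{remark}[Variants of Algorithm \ref{alg:one}]\label{rem:inexact}
We say that the algorithm runs \emph{with accuracy $\eta$} if Steps 1 and 2 are each solved within additive error $\eta/2$. This affects only the first inequality in the proof of (b), so (b) and \eqref{eq:master} hold with $\opt(n)+\eta$ in place of $\opt(n)$. The variant in \cite{K} that selects the best $k$ of the $n$ solutions is at least as good as Algorithm \ref{alg:one} and inherits its guarantees.
\end{remark}

\subsection{Additive approximation guarantees}
\begin{corollary}\label{cor:add}
For $k\le r$ and for $k\le n$, respectively,
\[
\opt(k)\le\opt(r)+M\,\frac{r-k}{r},
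\qquad
\app(k)\le\opt(n)+M\,\frac{n-k}{n}.
\]
\end{corollary}
\begin{proof}
By \eqref{eq:master}, $A-B\le(1-q)(A-L)\le(1-q)M$.
\end{proof}

For integers $k\le r$ we have $\frac{r-k}{r}\le\frac{r-k}{k+1}$. Together with \eqref{eq:n}, the corollary thus gives the first bound in \eqref{eq:kurtz} and \cite[Lemma 3]{K}.

\paragraph*{Ranges for $k$}
For $k=n-l$ the additive error is at most $a$ whenever $lM\le an$. The condition in \cite{K} is $l(M+a)\le an$.

\paragraph*{Complexity}
The following is \cite[Theorem 7]{K}. The enumeration for small $n$ is taken from there.

\begin{theorem}\label{thm:add}
Fix $M_\infty,C,\eps>0$, $\delta\in(0,1]$ and $l\in\mathbb N$. If $\bar p(n)\le Cn^{1-\delta}$ and $k=n-l\ge1$, then \eqref{eq:mmm} can be solved within additive error $\eps$ in oracle-polynomial time.
\end{theorem}
\begin{proof}
Run Algorithm \ref{alg:one} with accuracy $\eps/2$. By Corollary \ref{cor:add} and Remark \ref{rem:inexact}, its error is at most
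\[
\eps/2+Ml/n\ \le\ \eps/2+CM_\infty l\,n^{-\delta}.
\]
This is at most $\eps$ unless $n$ is smaller than the constant $(2CM_\infty l/\eps)^{1/\delta}$. In that case list $X$: a point $z\in\{0,1\}^n$ lies in $X$ exactly when the oracle returns $z$ on minimizing $(\1-2z)^\top x$. Evaluate the constantly many $k$-tuples within $\eps/2$ and return the best.
\end{proof}

\subsection{Multiplicative approximation guarantees}
For $q\in(0,1]$ let $\beta(q)=\big(q+(1-q)/\tilde M\big)^{-1}$. This is a weighted harmonic mean of $1$ and $\tilde M$, so it is at most the corresponding arithmetic mean. Thus
\begin{equation}\label{eq:beta}
1\le\beta(q)\le\min\Big\{\frac1q,\ 1+(\tilde M-1)(1-q)\Big\},
\qquad\text{and in particular}\qquad
\beta\Big(\frac kr\Big)\le1+\tilde M\,\frac{r-k}{k+1}.
\end{equation}

\begin{corollary}\label{cor:mult}
For $k\le r$ and for $k\le n$, respectively,
\[
\opt(k)\le\beta(k/r)\opt(r),
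\qquad
\app(k)\le\beta(k/n)\opt(n).
\]
\end{corollary}
\begin{proof}
Insert $L=H/\tilde M\ge A/\tilde M$ into \eqref{eq:master}.
\end{proof}

By \eqref{eq:n} and \eqref{eq:beta}, this gives the second bound in \eqref{eq:kurtz} and \cite[Lemma 9]{K}. For $\tilde M=1.5$ and $k=n/2$ the ratio is $1.2$, where \cite{K} obtains $2.5$. A budgeted version of \cite[Example 4]{K2} shows that the constants cannot be lowered.

\begin{example}
Let $X=\{e_1,\dots,e_n\}$ and $U=\{L\1+Mz: z\in[0,1]^n,\ \1^\top z\le k\}$. Against $s\ge k$ distinct unit vectors, the adversary does best by spreading the budget evenly over them, which gives the value $L+Mk/s$. Hence $\app(k)=\opt(k)=H$, and $\opt(r)=L+Mk/r$ for $k\le r\le n$. For these $k$ and $r$, Theorem \ref{thm:main} and Corollaries \ref{cor:add} and \ref{cor:mult} hold with equality.
\end{example}

\paragraph*{Ranges for $k$}
Since $\beta(k/n)\le n/k$, the ratio is at most $1+a$ whenever $k\ge n/(1+a)$. This contains the range $k\ge n\tilde M/(\tilde M+a)$ of \cite{K}, because $\tilde M\ge1$.

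\paragraph*{Complexity}
Put $\rho=M_\infty/m_\infty\ge1$. The next result contains \cite[Theorem 14]{K}, which assumes $\underline p(n)=\bar p(n)$ and $k\ge n\rho/(\rho+\eps)$.

\begin{theorem}\label{thm:mult}
Fix $\rho$ and $\eps>0$. If $n/(1+\eps)\le k\le n$, then \eqref{eq:mmm} can be approximated within a factor $1+\eps$ in oracle-polynomial time.
\end{theorem}
\begin{proof}
If $0\in X$, return it. Otherwise scale the costs so that $m_\infty=1$ and take $\underline p(n)=1$, so that $L=1$. Run Algorithm \ref{alg:one} with accuracy $\eta=\eps/(1+\eps)$. Theorem \ref{thm:main}(b) and Remark \ref{rem:inexact} give
\[
\app(k)\le1+(1+\eps)\big(\opt(n)+\eta-1\big)=(1+\eps)\opt(n)\le(1+\eps)\opt(k).\qedhere
\]
\end{proof}

\section{Approximation algorithm for k-adaptability problems}\label{sec:adapt}
Two questions remain.
\begin{enumerate}[RQ1.]
\item How well do $k$ policies approximate the two-stage problem?
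\item What is lost if the first-stage decision is computed from arbitrary scenarios?
\end{enumerate}

\subsection{Approximation guarantees for two-stage robust optimization}
\begin{corollary}\label{cor:adapt}
For $1\le k\le r$,
\[
\adapt(k)\le\adapt(r)+M\,\frac{r-k}{r},
\qquad
\adapt(k)\le\beta(k/r)\adapt(r).
\]
\end{corollary}
\begin{proof}
Let $x$ be optimal for $r$ policies. Apply Corollaries \ref{cor:add} and \ref{cor:mult} to $Y(x)$ and add $d^\top x$. For the second bound use $d^\top x\le\beta(k/r)\,d^\top x$.
\end{proof}

Since $\adapt(n)=\opt(\mathrm{2RO})$, the ranges for $k$ from Section \ref{sec:mmm} also apply to the two-stage problem. This covers \cite[Lemmas 16--19]{K}.

\begin{remark}[Nonlinear objectives]
Replace $d^\top x+\xi^\top y$ by a continuous function $f(x,y,\xi)$ that is concave in $\xi$ and changes by at most $D$ when only $y$ changes. Fix an optimal solution with $r$ policies and choose scenarios as in the proof of Theorem \ref{thm:main}(a). In the scenario of a block, its members cost at least $\adapt(k)$, so the other policies cost at least $\adapt(k)-D$. By concavity, the mean scenario shows that
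\[
\adapt(k)-\adapt(r)\le D(1-k/r).
\]
This implies the bound $D\ln(r/k)$ of \cite[Theorem 7]{K2}, where $D$ is a Lipschitz constant times the diameter of the policy set.
\end{remark}

\subsection{Approximation algorithm}
Algorithm \ref{alg:two} is due to Kurtz \cite{K}. His analysis adapts a scenario-reduction result of Goerigk and Khosravi \cite{GK}. We keep their idea of dominating $U$ by scaled scenarios, but need only one scenario and one policy.

\begin{algorithm}[H]
\caption{Scenario algorithm for $k$-adaptability, $k\in[n]$}\label{alg:two}
\begin{algorithmic}[1]
\State Choose any $t\ge1$ scenarios $\hat\xi^1,\dots,\hat\xi^t\in U$.
\State Minimize $d^\top x+\max_{i\in[t]}(\hat\xi^i)^\top y^i$ over $x\in X$ and $y^1,\dots,y^t\in Y(x)$, obtaining $\hat x,\hat y^1,\dots,\hat y^t$.
\State Return $\hat x$ and the $k$ policies that Algorithm \ref{alg:one} computes for $Y(\hat x)$.
\end{algorithmic}
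\end{algorithm}

Let $\app_{\adapt}(k)$ be the $k$-adaptable objective value of the output. The following contains \cite[Theorem 25]{K}, where $t\ge k$ is assumed.

\begin{theorem}\label{thm:adapt}
Let $U\subseteq[\underline u,\bar u]$ with $\underline u>0$, and let $\alpha=\max_j\bar u_j/\underline u_j$. For every $k\in[n]$,
\[
\app_{\adapt}(k)\ \le\ \alpha\,\beta(k/n)\opt(\mathrm{2RO})\ \le\ \alpha\Big(1+\tilde M\,\frac{n-k}{k+1}\Big)\adapt(k).
\]
\end{theorem}
\begin{proof}
Step 2 solves the two-stage problem over a subset of $U$, so $d^\top\hat x+(\hat\xi^1)^\top\hat y^1\le\opt(\mathrm{2RO})$. Every $\xi\in U$ satisfies $\xi\le\alpha\hat\xi^1$, so the single policy $\hat y^1$ shows that $\opt_{\hat x}(n)\le\alpha(\hat\xi^1)^\top\hat y^1$. Write $\beta=\beta(k/n)$. By Corollary \ref{cor:mult}, and since $\alpha\beta\ge1$ and $d^\top\hat x\ge0$,
\[
\app_{\adapt}(k)\le d^\top\hat x+\beta\opt_{\hat x}(n)\le\alpha\beta\big(d^\top\hat x+(\hat\xi^1)^\top\hat y^1\big)\le\alpha\beta\opt(\mathrm{2RO}).
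\]
The second inequality of the theorem follows from \eqref{eq:beta} and $\opt(\mathrm{2RO})\le\adapt(k)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
The guarantees of \cite{K} follow from one fact: keeping a fraction $q$ of the prepared solutions multiplies the cost above the baseline $L$ by at most $1/q$, provided that they are chosen well. For optimal values a mean scenario certifies this. For the largest-weight algorithm, the worst-case scenario of its own output does. The minimax theorem enters the main proof only to identify the value of Step 2, and the algorithms of \cite{BK,GLS} are needed only for running times. Since the bounds are attained, any improvement must use more information about $X$ or $U$ than $n$, $L$ and $H$.

\end{document}
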